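# The Fourier Multi-Slice Projector Converges Through Shocks for Uniformly Convex Conservation Laws on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-slice projector of Herzet, Diallo and Héas constrains a Galerkin approximation by prior bounds on its distances to nested subspaces. We prove that these constraints alone can make a divergent Galerkin model convergent. We work in continuous time, with Fourier subspaces, slices derived from a total variation bound, and a scalar conservation law on the circle whose flux has second derivative between two positive constants. For any strict upper bound on the variation of the datum, the unforced approximation converges to the entropy solution in $L^2$, uniformly for all $t\ge0$, without artificial viscosity. With band-limited forcing, wide enough slices and many modes, every late trajectory segment of fixed length is close to an entropy solution. We also find how pessimistic the prior may be for Burgers' flux, modified at large values to be Lipschitz. A bound increasing to infinity with the degree $n$ gives weak convergence from all consistent feasible initial states if and only if it is $o(\sqrt{\log n})$.

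## 1 Introduction

Let $\mathcal H$ be the space of real, zero-mean, square-integrable functions on $\mathbb R/2\pi\mathbb Z$. Norms, inner products and spatial integrals without limits refer to $dx/2\pi$, and $\|\cdot\|=\|\cdot\|_2$. We consider the following problem:
$$\text{Find the entropy solution } h^\star \text{ of }\quad \partial_th+\partial_xF(h)=f,\qquad h(0)=h_0. \tag{1}$$
Throughout, $h_0\in\mathcal H$ has finite total variation $\mathrm{TV}(h_0)$. The flux $F$ is $C^2$, with $F''$ bounded and $F''\ge\alpha\ge0$. Burgers' equation corresponds to $F(u)=u^2/2$.

Let $P_k$ be the truncation to frequencies $|\xi|\le k$, and set $Q_k=I-P_k$ and $V_k=P_k\mathcal H$. The forcing $f$ is a bounded measurable function of time with values in a fixed $V_{k_0}$. We take $k_0=0$ when $f=0$. The Galerkin approximation of degree $n\ge k_0$ is
$$\partial_t\hat h_{\rm G}+P_n\partial_xF(\hat h_{\rm G})=f,\qquad \hat h_{\rm G}(0)=P_nh_0. \tag{2}$$
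It fails once shocks form, because shocks dissipate energy and (2) does not. This is the simplest instance of the closure problem for reduced models of turbulent flows.

Model (2) ignores some readily available information. Given $\omega>0$, define the slices
$$\mathcal S_k=\{h:\operatorname{dist}(h,V_k)\le\epsilon_k\},\qquad \epsilon_k^2=\omega^2\sum_{|\xi|>k}\xi^{-2}\asymp\frac{\omega^2}{k+1}. \tag{3}$$
The Fourier coefficients of $h$ are bounded by $\mathrm{TV}(h)/(2\pi|\xi|)$, so
$$\operatorname{dist}(h,V_k)\le\frac{\mathrm{TV}(h)}{2\pi\omega}\,\epsilon_k. \tag{4}$$
When $f=0$ the variation of $h^\star$ does not increase. Hence $h^\star$ stays in every slice if $2\pi\omega\ge\mathrm{TV}(h_0)$.

The multi-slice projector of [1] minimizes the Galerkin residual over $\mathcal K_n=V_n\cap\bigcap_{k\le n}\mathcal S_k$. Applied to an explicit Euler step, it projects the Galerkin update onto $\mathcal K_n$. We study the continuous-time form of this procedure:
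$$\begin{gathered}\text{Find }\hat h_n(t)\in\mathcal K_n\text{ such that }\quad \partial_t\hat h_n+P_n\partial_xF(\hat h_n)=f-\sum_{k<n}\lambda_kQ_k\hat h_n,\\ \lambda_k(t)\ge0,\qquad \lambda_k(t)\big(\epsilon_k-\|Q_k\hat h_n(t)\|\big)=0.\end{gathered} \tag{5}$$
The sum describes the normal cone of $\mathcal K_n$. Thus (5) has a unique Lipschitz solution from every feasible initial state, that is, every state in $\mathcal K_n$ [2]. The $\lambda_k$ are Lagrange multipliers, and the only parameter is $\omega$. While no constraint is active, (5) is the Galerkin equation.

Nested priors were studied for data assimilation in [3], and [1] bounds the error of the multi-slice projector for linear stationary problems. Among its motivations, [1] cites the simulations of Fick et al. [4], in which bounds on the reduced coefficients replace a closure model. Other constraints were explored numerically in [5, 6]. The standard route to a provably convergent Fourier method is instead to add a prescribed dissipation, as in Tadmor's spectral viscosity method [7, 8]. To our knowledge, it has not been shown that approximation bounds alone select the entropy solution. This selection is not automatic, since the slices contain upward and downward jumps alike.

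In this paper we prove it for (5) when $\alpha>0$, and we show where it breaks down as the slices widen.

## 2 Performance guarantees

We first recall the behavior of the Galerkin method. The next statement follows from energy conservation and Oleinik's inequality; see [7, 8] for finer results.

**Theorem 1 (classical).** *If $f=0$ and $\alpha>0$, then $\|\hat h_{\rm G}(t)\|=\|P_nh_0\|$ and $\|h^\star(t)\|\le2\pi/(\alpha t)$. Hence, for every $n$, the Galerkin error tends to $\|P_nh_0\|$ as $t\to\infty$.*

Our main result is that any strict bound on the variation removes this failure.

**Theorem 2.** *Let $f=0$ and $\alpha>0$, and fix $\omega>\mathrm{TV}(h_0)/2\pi$. Suppose that $\hat h_n(0)\in\mathcal K_n$ converges to $h_0$ in $\mathcal H$, for example $\hat h_n(0)=P_nh_0$. Then*
$$\lim_{n\to\infty}\ \sup_{t\ge0}\ \|\hat h_n(t)-h^\star(t)\|=0.$$

The second result concerns long forced simulations. It needs no accuracy of the initial state.

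**Theorem 3.** *Let $\alpha>0$ and $\partial_xf\le\alpha Y^2$ with $Y>0$, and fix $\omega>2Y$. For all $T,\delta_0>0$ there are $n_0,t_0$ with the following property. For every $n\ge n_0$, every solution of (5) and every $s\ge t_0$, some entropy solution $h$ of the forced equation on $[s,s+T]$ satisfies*
$$\sup_{s\le t\le s+T}\|\hat h_n(t)-h(t)\|\le\delta_0.$$

In particular, if $f$ is also independent of time, every limit of steady states of (5) is a steady entropy solution.

The last result concerns pessimistic priors. Let $\|h\|_{-1}$ be the uniform norm of the zero-mean primitive of $h$, and put
$$F(u|v)=F(u)-F(v)-F'(v)(u-v)\ge\tfrac\alpha2(u-v)^2.$$
Set $\gamma=1$ if $F'$ is bounded, and $\gamma=\omega$ otherwise.

**Theorem 4.** *Let $f=0$ and $\omega\ge1$. Here $\alpha=0$ is allowed.*

*(a) If $n\ge2$ and $e_0=\|\hat h_n(0)-h_0\|\le1$, then*
$$\sup_{t\le T}\|\hat h_n-h^\star\|_{-1}+\int_0^T\!\!\int F(\hat h_n|h^\star)\ \le\ C\Big(e_0+\frac1\omega+\Big(\frac{\gamma\omega^2}{\log n}\Big)^{2/3}\Big),$$
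*where $C$ depends only on $F,h_0,T$.*

*(b) Suppose that $F(u)=u^2/2$ on $[-1,1]$, and that $\omega=\omega_n$ is nondecreasing with $\limsup\omega_n^2/\log n>0$. Then there are a datum $h_0$ and feasible states $\hat h_n(0)\to h_0$ in $\mathcal H$ such that $\limsup_n\|\hat h_n(t)-h^\star(t)\|_{-1}>0$ for every $t>0$.*

Suppose $F$ is as in (b), $F'$ is bounded and $\omega_n\uparrow\infty$. Then convergence in $\|\cdot\|_{-1}$ holds for all data and all feasible initial states converging to them **if and only if** $\omega_n=o(\sqrt{\log n})$. For the unmodified Burgers flux, (a) gives convergence when $\omega_n\to\infty$ and $\omega_n=o((\log n)^{1/3})$. We do not close the gap between the two exponents in that case.

We end this section with two examples for Burgers' equation with $f=0$.

**Example 1.** Take $h_0=\sin x$ and any fixed $\omega>2/\pi$. For every $n$, the Galerkin error tends to $1/\sqrt2$ as $t\to\infty$. The multi-slice error tends to zero as $n\to\infty$, uniformly in time.

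**Example 2.** Let $g=\operatorname{sign}(\sin x)$. For odd $n$, Section 4 constructs Galerkin steady states $u_n$ with $\|u_n-g\|^2=O(n^{-1}\log n)$. Fix $\omega$ and let $a_n=c/\sqrt{\log n}$ with $c$ small. Then $a_nu_n$ is a steady state of (5) within $O(n^{-1/2})$ of the datum $a_ng$, whose entropy solution decays to zero. So Theorem 2 admits no rate better than $(\log n)^{-1/2}$ that is uniform over such data and initial states. Neither this example nor Theorem 4(b) concerns the particular initialization $P_nh_0$.

## 3 Proof of Theorems 2, 3 and 4(a)

The projections in (5) are nonlocal, so they could carry energy from a genuine shock to a non-entropic one. We exclude this in three steps.

- An active slice leaves little energy just below its cutoff, because the preceding constraints also hold (Section 3.1).
- A weighted energy estimate then shows that the fine slices and the truncation at $n$ respect the entropy condition (Section 3.2).
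- A Lyapunov functional shows that each fixed slice dissipates no energy in the limit (Section 3.3).

The second step uses the relative entropy of Dafermos and DiPerna [9]. It also uses the convexity inequality behind the theorem that one entropy suffices for a convex flux [10, 11]; see [12] for a quantitative form of that theorem. The third step is related in spirit to [13], where a solution is kept close in $L^2$ to admissible profiles.

### 3.1 Preliminary estimates

Write $u=\hat h_n$ and work on $[0,T]$. Implicit constants may depend on $F$, $T$, $k_0$, upper bounds for $\|f(t)\|$ and $\|u(t)\|$, and a positive lower bound for $\omega$. Put $d_k=\lambda_k\epsilon_k^2$, with $\lambda_k=0$ for $k\ge n$, and $D=\sum_kd_k$. Testing (5) with $u$ gives
$$\tfrac12\tfrac{d}{dt}\|u\|^2+D=\langle f,u\rangle,\qquad\text{so}\qquad\int_0^TD\,dt\lesssim1. \tag{6}$$

Let $[a]=\sup_{k\ge0}\sqrt{k+1}\,\|Q_ka\|$, so that $[u]\le2\omega$. This Besov seminorm is equivalent to $\sup_y|y|^{-1/2}\|a(\cdot+y)-a\|$. Summation over dyadic frequency blocks gives
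$$\|u\|_4\lesssim\omega,\quad\|u_x\|\lesssim\omega\sqrt n,\quad\|P_ku\|_\infty\lesssim\omega\log(k+2),\quad\|\partial_xP_ku\|_\infty\lesssim\omega k. \tag{7}$$

**Lemma 1.** *Let $u\in\mathcal K_n$.*

1. *For $b\in V_n$, we have $\|Q_n(ab)\|\lesssim[a]\,\|b\|$.*
2. *We have $\|Q_n\partial_xF(u)\|\lesssim\gamma\omega\sqrt n$.*
3. *If $\|Q_ku\|=\epsilon_k$, then $\|Q_k(\varphi P_ku)\|\lesssim\omega\,\dfrac{\log(k+2)}{k+1}\,\|\varphi_x\|$ for all $\varphi\in H^1$.*

*Proof.* For $i\ge1$, the coefficient of $ab$ at frequency $n+i$ is $\sum_{j\ge0}\hat a(i+j)\hat b(n-j)$. The block of this matrix with $i\in[2^p,2^{p+1})$ and $j+1\in[2^q,2^{q+1})$ has Hilbert–Schmidt norm at most $[a]2^{-|p-q|/2}$. Negative frequencies are treated alike, and Schur's test gives item 1.

If $F'$ is bounded, item 2 follows from (7). Otherwise apply item 1 with $a=F'(u)$ and $b=u_x$, noting that $[F'(u)]\lesssim\omega$.

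Item 3 is trivial for $k=0$. Let $k\ge1$. For $1\le|j|\le k/2$, feasibility at level $k-|j|$ and equality at level $k$ give
$$\|Q_k(e^{ijx}P_ku)\|^2\le\|Q_{k-|j|}u\|^2-\|Q_ku\|^2\le\epsilon_{k-|j|}^2-\epsilon_k^2\lesssim\omega^2|j|/k^2.$$
Moreover $\sum_{|j|\le k/2}|\hat\varphi(j)||j|^{1/2}\lesssim\|\varphi_x\|\sqrt{\log(k+2)}$. The part of $\varphi$ with $|j|>k/2$ has norm at most $2\|\varphi_x\|/k$, and for it we use the bound on $\|P_ku\|_\infty$. ∎

Let $U$ be a primitive of $u$, with its mean evolving so that
$$U_t+F(U_x)=G,\qquad G=\partial_x^{-1}f+Q_nF(u)-\sum_k\lambda_kQ_kU. \tag{8}$$
Here $\partial_x^{-1}$ denotes the zero-mean primitive. By Cauchy–Schwarz and (3),
$$\|Q_kU\|_\infty\le\epsilon_k^2/\omega. \tag{9}$$

We compare $U$ with viscosity solutions of
$$Z_t+F(Z_x)=B, \tag{10}$$
with Lipschitz data at a time $s$ and $B\in L^1_tC^2_x$. We use the following standard facts [9, 14]. They extend to sources measurable in time by approximation.

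- Equation (10) holds almost everywhere, and $Z_x$ is the entropy solution with source $B_x$.
- If $\tilde Z$ is a subsolution with source $\tilde B$, then $\max(\tilde Z-Z)$ increases by at most $\int_s^t\max(\tilde B-B)$.
- We have $\|Z_x(t)\|_\infty\le\|Z_x(s)\|_\infty+\int_s^t\|B_x\|_\infty$.
- If $\alpha>0$, then $Z_{xx}(t)\le\frac1{\alpha(t-s)}+\int_s^t\|B_{xx}\|_\infty$. The bound $Z_{xx}\le Y$ is preserved if $B_{xx}\le\alpha Y^2$.

### 3.2 Comparison with viscosity solutions

**Proposition 1.** *Fix $K\ge k_0$ and $C_1>0$. Let $L$ be a power of two, large enough in terms of $K$, $C_1$ and the constants above. Assume that $L^8\le n$ and*
$$\kappa:=\Big(\frac{\gamma\omega^2}{\log L}+\frac1{\sqrt{\log L}}\Big)^{2/3}\le1.$$
*Let $Z$ solve (10) on $[s,t]\subset[0,T]$, with $B=P_KG$ and $\|Z_x(s)\|_\infty\le C_1\omega\log L$. Then*
$$\|(U-Z)(t)\|_\infty\le\|(U-Z)(s)\|_\infty+\int_s^tR+C\kappa,\qquad R=\frac1\omega\sum_{k\le L^8}\min\Big(1,\frac{\epsilon_K^2}{\epsilon_k^2}\Big)d_k,$$
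*where $C$ is independent of $K$, $L$ and $n$.*

By (9), $\|B\|_{C^2}\le C_K(1+D)$. The assumption $\kappa\le1$ gives $\omega\lesssim\log L$. Thus, for large $L$,
$$H:=\sup|Z_x|\lesssim\omega\log L\lesssim\log^2L.$$
Call a term *negligible* if it is $O(C_KL^{-1/4})$, after integration in time where relevant. For large $L$ such terms are at most $\kappa$. We will use the decomposition
$$G-B=-\sum_{k\le L^8}\lambda_kQ_{\max(k,K)}U+\Big(Q_nF(u)-\sum_{k>L^8}\lambda_kQ_kU\Big). \tag{11}$$
By (9), the first sum has uniform norm at most $R$.

#### 3.2.1 Upper bound on $U-Z$

Let $\sigma$ be the Fejér kernel of degree $L^8$. Jensen's inequality shows that $\sigma*U$ is a subsolution with source $\sigma*G$. Convolution with $\sigma$ annihilates the bracket in (11). Both $\sigma*B-B$ and $\|\sigma*U-U\|_\infty\lesssim L^{-4}\|u\|$ are negligible. The comparison principle gives the required upper bound.

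#### 3.2.2 A weighted energy

Let $\rho\ge0$ be a smooth spatial mollifier of width $L^{-1/2}$. Define
$$v=\rho*Z_x,\quad W=U-\rho*Z,\quad w=W_x=u-v,$$
$$\theta=\rho*F(Z_x)-F(v)\ge0,\qquad\Gamma=G-\rho*B.$$
Then $Z-\rho*Z$ is negligible, $|v|\le H$, $|v_x|\lesssim HL^{1/2}$ and $|\theta_x|\lesssim L^{1/2}\log^4L$. With $\eta=w^2/2$ and $q=\int_v^u(z-v)F'(z)\,dz$, we have
$$W_t+F(u)-F(v)=\Gamma+\theta,\qquad\eta_t+q_x=w(\Gamma+\theta)_x-v_xF(u|v).$$
Since $F'$ is nondecreasing,
$$wq-(F(u)-F(v))\eta=w\int_v^u\Big(z-\frac{u+v}2\Big)F'(z)\,dz\ge0. \tag{12}$$

For each dyadic $\ell\in[L^{-2},L^{-1}]$, put
$$\delta=\ell\sqrt\kappa,\qquad E=e^{-W/\delta},\qquad X=\int E(\kappa+\eta),\qquad\varphi=\varphi_\ell=\frac{\kappa\ell E}X.$$
We have $\int\varphi(\kappa+\eta)=\kappa\ell$, $\varphi_x=-\varphi w/\delta$ and $\sqrt\kappa|w|\le\kappa+\eta$. It follows that $\|\varphi\|_1\le\ell$ and $\|\varphi_x\|_1\le1$, and then
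$$\|\varphi\|_\infty\lesssim1,\qquad\|\varphi\|\lesssim\sqrt\ell,\qquad\|\varphi w\|\lesssim\sqrt{\kappa\ell},\qquad\|\varphi_x\|\lesssim\ell^{-1/2}. \tag{13}$$
In particular $\kappa\ell\max E\lesssim X\le(1+\|w\|^2)\max E$. Hence $\delta\log X$ differs from $\max(-W)$ by a negligible amount, and it suffices to bound its growth.

Differentiating $X$ and integrating the term $q_x$ by parts gives
$$\begin{aligned}\delta X'=\int E\Big[&\kappa(F(u)-F(v))+\big((F(u)-F(v))\eta-wq\big)\\&-(\Gamma+\theta)(\kappa+\eta)+\delta w(\Gamma+\theta)_x-\delta v_xF(u|v)\Big].\end{aligned}$$
The second term is nonpositive by (12), and so is $-\theta(\kappa+\eta)$. For the first term, $Ew=-\delta E_x$ gives
$$\int E(F(u)-F(v))=\int EF(u|v)+\delta\int EF''(v)v_x.$$
We have $F(u|v)\lesssim\eta$, and $\ell(\|v_x\|_\infty+\|\theta_x\|_\infty)$ is negligible. Therefore
$$\delta(\log X)'\le C\kappa-\langle p,\Gamma\rangle+\kappa^{-1/2}\langle\varphi w,\Gamma_x\rangle,\qquad p=\frac{\varphi(\kappa+\eta)}{\kappa\ell}. \tag{14}$$

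The function $p$ is a probability density, and $\|p\|\lesssim(\kappa\ell)^{-1}(1+\|w\|_4^2)\lesssim L^3$. By Lemma 1 and $\|Q_kU\|\le\epsilon_k/k$, the bracket in (11) has norm $\lesssim(\gamma\omega+D)L^{-4}$. Also $\|B-\rho*B\|_\infty$ is negligible. Thus $|\langle p,\Gamma\rangle|\le R$ up to negligible terms.

#### 3.2.3 Averaging over scales

It remains to bound the last term of (14), where
$$\Gamma_x=(f-\rho*B_x)-\sum_k\lambda_kQ_ku+Q_n\partial_xF(u).$$
The first part contributes negligibly by (13). We estimate the other two after summing over $\ell$.

*The slices.* Let $k$ be active and put $y=(k+1)\ell$. By (13),
$$|\langle\varphi w,Q_ku\rangle|\lesssim\sqrt\ell\,\epsilon_k\lesssim\sqrt y\,\epsilon_k^2.$$
Alternatively, write $w=Q_ku+P_ku-v$ and use $\langle\varphi Q_ku,Q_ku\rangle\ge0$. We have $\|Q_k(\varphi v)\|\le\|(\varphi v)_x\|/(k+1)\lesssim H\ell^{-1/2}/(k+1)$. Together with item 3 of Lemma 1, this gives
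$$-\langle\varphi w,Q_ku\rangle\le C\epsilon_k^2\,\frac{\log L+\log(2+y)}{\sqrt y}.$$
Use the first bound for $y\le\log L$ and the second otherwise. The values of $y$ form a geometric sequence, so
$$-\sum_\ell\sum_k\lambda_k\langle\varphi_\ell w,Q_ku\rangle\le CD\sqrt{\log L}. \tag{15}$$

*The truncation.* Let $\Phi=\sum_\ell\varphi_\ell$. By (13), $\|Q_k\varphi_\ell\|\lesssim\min\big(\ell^{1/2},\ell^{-1/2}/(k+1)\big)$. Hence $[\Phi]\lesssim1$, and also $\|\Phi_x\|\lesssim L$. With $n'=\lfloor n/2\rfloor$, item 1 of Lemma 1 gives
$$\|Q_n(\Phi w)\|\lesssim\|Q_{n'}u\|+\|Q_{n'}\Phi\|\,\|P_{n'}u\|_\infty+\frac{\|(\Phi v)_x\|}n\lesssim\frac\omega{\sqrt n},$$
where we used $L\le n^{1/8}$. By item 2,
$$\Big|\sum_\ell\langle\varphi_\ell w,Q_n\partial_xF(u)\rangle\Big|\lesssim\gamma\omega^2. \tag{16}$$

There are at least $\log L$ values of $\ell$. Average (14) over them and integrate in time. By (6), (15) and (16), the last term contributes at most $C\kappa^{-1/2}\kappa^{3/2}=C\kappa$. This bounds $\max(Z-U)$ and proves Proposition 1. ∎

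### 3.3 Dissipation by the coarse slices

In this subsection $\alpha>0$ and $\omega$ is fixed, and constants may depend on both. Consider any sequence of solutions of (5) on $[0,T]$ with $n\to\infty$. The forcing may vary along the sequence, subject to the same bounds. By (6), we may pass to a subsequence such that
$$\int_0^Td_k\,dt\to D_k\quad\text{for every }k,\qquad\sum_kD_k<\infty.$$

Let $\chi_m$ be a Jackson kernel: a nonnegative trigonometric polynomial of degree at most $m$, with mean one and $\int|y|\chi_m(y)\lesssim1/m$. Put
$$\bar u=\chi_m*u,\qquad S=\chi_m*F(u)-F(\bar u)\ge0.$$
Both $\|u-\bar u\|^2$ and $\|S\|_1$ are $\lesssim\int\chi_m(y)\|u(\cdot-y)-u\|^2\lesssim1/m$. For $n\ge m$,
$$\bar u_t+\partial_xF(\bar u)=\chi_m*f-S_x-\sum_{k<m}\lambda_kQ_k\bar u. \tag{17}$$

The next lemma says that, in the limit, the unresolved stress $S$ returns no energy to large scales.

**Lemma 2.** $\displaystyle\lim_{m\to\infty}\limsup_{n\to\infty}\int_0^T\langle S,(\bar u_x)_+\rangle\,dt=0.$

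*Proof.* Fix $A\ge1$ and $K\ge k_0$, and let $\tau=A/m$. For $t\ge\tau$, apply Proposition 1 with $s=t-\tau$ and $Z(s)=P_LU(s)$. This is allowed by (7), and the initial error is $O(1/L)$ by (9). Bernstein's inequality gives $\|\chi_m''\|_1\le m^2$. The one-sided bound on $Z_{xx}$ then yields
$$\bar u_x(t)=\chi_m*Z_{xx}+\chi_m''*(U-Z)\le\frac1{\alpha\tau}+C_K+m^2\Big(\int_{t-\tau}^tR+C\kappa\Big).$$
For $t<\tau$ we use $\|\bar u_x\|_\infty\lesssim m$, which follows from (7).

Multiply by $\|S\|_1\lesssim1/m$ and integrate in $t$. Let $n\to\infty$ and then $L\to\infty$, so that $\kappa\to0$. We obtain
$$\limsup_n\int_0^T\langle S,(\bar u_x)_+\rangle\,dt\lesssim\frac{A+C_K}m+\frac1A+A\sum_k\min\Big(1,\frac{\epsilon_K^2}{\epsilon_k^2}\Big)D_k.$$
The sum tends to zero as $K\to\infty$, by dominated convergence. Let $m$, $K$ and $A$ tend to infinity in this order. ∎

We now introduce a closed convex set $\mathcal O\subset\mathcal H$ and a rate $\mu$:

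- for Theorem 2, $\mathcal O=\{v:\mathrm{TV}(v)\le\mathrm{TV}(h_0)\}$ and $\mu=0$;
- for Theorem 3, $\mathcal O=\{v:v_x\le Y\}$ and $\mu=\alpha Y$.

In the second case $\mathrm{TV}(v)\le4\pi Y$ on $\mathcal O$. In both cases, (4) gives $\beta<1$ such that $\|Q_kv\|\le\beta\epsilon_k$ for all $v\in\mathcal O$ and all $k$.

**Lemma 3.** *Let $J=\frac12\operatorname{dist}(\bar u,\mathcal O)^2$. There is $c\in(0,1)$, depending only on $\omega$ and $\beta$, such that*
$$J'+\mu J+c\sum_{k<cm}d_k\ \le\ r_{m,n}:=\langle S,(\bar u_x)_+\rangle+\sum_{cm\le k<m}d_k. \tag{18}$$
*Moreover, $\lim_m\limsup_n\int_0^Tr_{m,n}\,dt=0$.*

*Proof.* The last claim follows from Lemma 2 and $\sum D_k<\infty$. In this proof, let $v$ be the projection of $\bar u$ onto $\mathcal O$ and let $w=\bar u-v$. Then $J'=\langle w,\bar u_t\rangle$, and we estimate the terms coming from (17).

*The slices.* For active $k$, the number $z=\|Q_k\bar u\|$ is at least $\epsilon_k-C\omega m^{-1/2}$, and
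$$\langle w,Q_k\bar u\rangle\ge z(z-\beta\epsilon_k).$$
This is always at least $-\epsilon_k^2$. For small $c$, it is at least $c\epsilon_k^2$ whenever $k<cm$ and $m\ge1/c$. Only such large $m$ are considered in (18).

*Structure of the projection.* The remaining terms vanish if $w=0$, so assume $w\ne0$. The following is the usual taut-string argument. Let $\Psi$ be the primitive of $w$ with $\max\Psi=0$. The projection $v$ maximizes $\langle w,\tilde v\rangle=-\frac1{2\pi}\int_0^{2\pi}\Psi\,d\tilde v$ over $\tilde v\in\mathcal O$.

In the first case, it follows that $v$ increases only where $\Psi$ is minimal and decreases only where $\Psi$ is maximal. In the second case, the nonnegative measure $Y\,dx-dv$ has fixed mass, so it is carried by $\{\Psi=0\}$.

A downward jump of $v$ would give $\Psi$ a convex corner at a maximum. An upward jump would give a concave corner at a minimum. Both are impossible, so $v$ is continuous and $w$ vanishes at the extrema of $\Psi$.

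Consequently $v=\bar u$ on a closed set, and off this set $v$ has slope $0$ in the first case and $Y$ in the second. In particular $v$ is Lipschitz and $w_x\le(\bar u_x)_+$ almost everywhere. Hence
$$-\langle w,S_x\rangle=\langle w_x,S\rangle\le\langle S,(\bar u_x)_+\rangle.$$

*Transport and forcing.* Integrating the derivative of $\int_v^{\bar u}(z-v)F'(z)\,dz$ over the circle gives
$$\langle w,\partial_xF(\bar u)\rangle=\int v_x\,(F(\bar u)-F(v)).$$
In the first case this is zero, and $f=0$. In the second case it equals
$$Y\int F(\bar u|v)-Y\int\Psi F''(v)v_x\ \ge\ \alpha YJ+\alpha Y^2\|\Psi\|_1.$$
Also $\langle w,\chi_m*f\rangle=-\langle\Psi,\chi_m*f_x\rangle\le\alpha Y^2\|\Psi\|_1$. Adding the estimates proves (18) for $m\ge1/c$, which is the range used below. ∎

### 3.4 Conclusion of the proofs

**Theorem 2.** Fix $T$. Every subsequence has a further subsequence as in Section 3.3, so it suffices to treat the latter. Since $\chi_m*h_0\in\mathcal O$, we have $J(0)\le\frac12\|u(0)-h_0\|^2\to0$. Integrate (18), and let $n\to\infty$ and then $m\to\infty$. This gives $D_k=0$ for every $k$.

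Apply Proposition 1 with $K=0$ and $s=0$, taking for $U(0)$ and $Z(0)$ the zero-mean primitives of $u(0)$ and $h_0$. Then $B=0$ and $Z_x=h^\star$. Letting $n\to\infty$ and then $L\to\infty$ gives $\sup_{t\le T}\|U-Z\|_\infty\to0$. For every $k$,
$$\|u-h^\star\|\le k\|U-Z\|_\infty+2\epsilon_k, \tag{19}$$
so $u\to h^\star$ in $\mathcal H$ uniformly on $[0,T]$.

For $t\ge T$ both energies are nonincreasing. The error is therefore at most $\|u(T)\|+\|h^\star(T)\|\le4\pi/(\alpha T)+o(1)$. Let $T\to\infty$. ∎

**Theorem 3.** Suppose the claim fails along trajectories $u_j$ with $n_j\to\infty$ and $s_j\to\infty$. Fix $T_1>0$ and apply Lemma 3 on $[s_j-T_1,s_j+T]$, shifted in time and along subsequences. Recall that $J\le\epsilon_0^2/2$ and $\|u_j-\bar u_j\|\lesssim m^{-1/2}$. Gronwall's inequality gives, for every $k$,
$$\limsup_j\Big(\operatorname{dist}(u_j(s_j),\mathcal O)^2+\int_{s_j}^{s_j+T}d_k\,dt\Big)\le Ce^{-\mu T_1},$$
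with $C$ independent of $T_1$. The left-hand side is thus zero.

Let $h_j$ be the entropy solution that starts at time $s_j$ from the projection of $u_j(s_j)$ onto $\mathcal O$. It stays in $\mathcal O$. Apply Proposition 1 with $K=k_0$ and $Z_x(s_j)=h_j(s_j)$, choosing $U(s_j)$ and $Z(s_j)$ with equal means.

The time integral of $\|P_{k_0}G-\partial_x^{-1}f\|_\infty$ tends to zero, since it involves only the $d_k$ with $k<k_0$. By comparison, $Z$ is uniformly close to a primitive of $h_j$. As in (19), $u_j-h_j\to0$ in $\mathcal H$ uniformly on $[s_j,s_j+T]$, a contradiction. ∎

**Theorem 4(a).** Let $L$ be the largest power of two with $L^8\le n$. The elementary inequality
$$(\log n)^{-1/3}\le\omega^{-4/3}+(\omega^2/\log n)^{2/3}$$
shows that, for large $n$, $\kappa$ is bounded by a multiple of the claimed right-hand side. If $n$ is bounded or $\kappa>1$, the claim follows from $\|u\|\le\|h_0\|+1$.

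Otherwise apply Proposition 1 with $K=0$ and $Z_x=h^\star$. By (6), $\int_0^TR\lesssim1/\omega$, which gives the stated bound for $\|U-Z\|_\infty$ and hence for $\|u-h^\star\|_{-1}$. Finally,
$$\int F(u|h^\star)=-\frac d{dt}\int(U-Z)-\int F'(h^\star)(U-Z)_x.$$
The last integral is $O(\mathrm{TV}(h_0)\|U-Z\|_\infty)$. Integration in time completes the proof. ∎

## 4 Proof of Theorem 4(b)

We construct Galerkin steady states close to the square wave $g=\operatorname{sign}(\sin x)$, whose upward jump violates the entropy condition.

**Proposition 2.** *For every odd $n\ge3$ there is $u_n\in V_n$ with*
$$P_n(u_n^2)=1,\qquad\|u_n\|_\infty\le\sqrt3,\qquad\|u_n-g\|^2\le C\,\frac{\log n}n,$$
*where $C$ is an absolute constant.*

### 4.1 Construction and positivity

Minimize $\int_0^\pi\big(\frac13|p|^3\sin^2x-p\big)dx$ over $p\in\operatorname{span}\{\cos2jx:0\le2j<n\}$. The functional is coercive, so a minimizer exists. Put
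$$u=p\sin x\in V_n,\qquad\psi=p|p|\sin^2x-1.$$
By optimality, $\psi$ is orthogonal to the above span. It is also even and $\pi$-periodic, so $P_n\psi=0$.

On $[0,\pi]$ we have $\psi=u|u|-1$. Define there
$$e=\tfrac13|u|^3-u+\tfrac23\ge0,\qquad\text{so that}\qquad e'=\psi u',\quad e(0)=e(\pi)=\tfrac23.$$
Suppose $u'(y)=0$ with $0<y<\pi$. Then $u'(x)/(\cos y-\cos x)$ is a cosine polynomial of degree less than $n$, so it is orthogonal to $\psi$. Since $e-e(y)$ vanishes to second order at $y$, we may integrate by parts to obtain
$$\int_0^\pi(e(y)-e(x))\,k_y(x)\,dx=\frac{2\big(\frac23-e(y)\big)}{\sin^2y},\qquad k_y(x)=\frac{\sin x}{(\cos y-\cos x)^2}. \tag{20}$$

Suppose that $e\ge2/3$ somewhere in $(0,\pi)$. Then $e$ has an interior global maximum at some $y$. There $\psi(y)\ne0$, so $u'(y)=0$. The left side of (20) is nonnegative and the right side is nonpositive, so $e$ is constant. This forces $u=0$, contradicting $P_n\psi=0$.

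Therefore $e<2/3$ on $(0,\pi)$, which means $0<u<\sqrt3$ there. Hence $\psi=u^2-1$ everywhere, proving the first two claims. Extending $e$ evenly, we also have $e\asymp\psi^2\asymp(u-g)^2$.

### 4.2 Decay away from the jumps

Let $x_0\in(0,\pi)$ maximize $e(x)\sin x$. Put
$$s_0=\sin x_0,\qquad a^2=e(x_0),\qquad N=ns_0,\qquad M=a^2N\le N,$$
with $a>0$. We show that $M\lesssim1$, and may assume that $M$ is large.

We have $e(x)\le a^2s_0/|\sin x|$ everywhere. Thus $e\lesssim a^2$ within distance $s_0/2$ of $x_0$. For $|x-x_0|\le s_0/4$ and $0<r\le s_0/4$, it also follows that
$$\int_{r\le|t|\le\pi}\sqrt{e(x-t)}\,\frac{dt}{t^2}\lesssim\frac ar. \tag{21}$$
Indeed, where $|\sin(x-t)|\ge s_0/2$ we have $\sqrt e\lesssim a$. On the remaining set, $|t|\ge s_0/4$ and the integral of $\sqrt e$ is $O(as_0)$.

*A derivative bound.* The function $u'$ is the convolution of $u-1$ with the derivative of a de la Vallée Poussin kernel. That derivative is $O(\min(n^2,t^{-2}))$. For $|x-x_0|\le s_0/4$, the interval $(0,\pi)$ contributes $O(na)$ by (21). The other half of the circle contributes $O(1/s_0)$, and $1/s_0\le na$ because $aN\ge M\ge1$. Hence
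$$|e'(x)|\lesssim na^2\qquad\text{for }|x-x_0|\le s_0/4. \tag{22}$$

*Nearby small values.* Let $\Lambda$ be a large absolute constant. Suppose that $e>a^2/2$ on an interval of length $2\Lambda/n$ with endpoint $x_0$. On this interval $\psi$ has constant sign and $|\psi|\gtrsim a$.

The Fejér mean of degree $n$ of $\psi$ vanishes, and the Fejér kernel is $O(1/(nt^2))$. Evaluating this mean at the midpoint and using (21) gives $a(1-C/\Lambda)\lesssim a/\Lambda$. This is false for large $\Lambda$. So there are $x_-<x_0<x_+$, within $2\Lambda/n$ of $x_0$, with $e(x_\pm)\le a^2/2$.

*Use of the identity.* Let $y$ maximize $e$ on $I=[x_-,x_+]$. Then $e(y)\ge a^2$ and $u'(y)=0$. By (22), $|x_\pm-y|\gtrsim1/n$, and $e(y)-e\ge a^2/4$ on a subinterval of length $\gtrsim1/n$. Since $k_y\gtrsim n^2/s_0$ on $I$, this interval contributes at least $cM/s_0^2$ to the left side of (20).

On $(0,\pi)\setminus I$ we have
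$$e(x)-e(y)\le a^2\,\frac{(s_0-\sin x)_+}{\sin x}\lesssim a^2\,\frac{\min(s_0,|x-y|)}{\sin x},\qquad k_y(x)\lesssim\frac{\sin x}{s_0^2(x-y)^2}.$$
This set therefore contributes at least $-Ca^2s_0^{-2}\log N$. The right side of (20) is $O(s_0^{-2})$, so
$$M\Big(c-C\,\frac{\log N}N\Big)\le C.$$
As $N\ge M$, we conclude that $M\lesssim1$. Thus $e(x)\lesssim\min\big(1,1/(n|\sin x|)\big)$, and integration proves Proposition 2. ∎

### 4.3 Feasibility

Since $\omega_n$ is nondecreasing, there are $c>0$ and infinitely many odd $n$ with $\omega_n\ge c\sqrt{\log n}$. For these $n$, for $k<n$ and for $b>0$,
$$\|Q_k(bu_n)\|\le b\big(\|Q_kg\|+\|u_n-g\|\big)\le Cb\sqrt{\frac{\log n}{k+1}}.$$
Fix $b\le1/\sqrt3$ so small that this is at most $\epsilon_k$. Then $bu_n\in\mathcal K_n$ and $P_n\partial_xF(bu_n)=0$, so $bu_n$ is a steady solution of (5). The same estimate gives the feasibility claimed in Example 2.

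Take $h_0=bg$. Set $\hat h_n(0)=bu_n$ for these $n$, and $\hat h_n(0)=P_nh_0$ for the others. Along the first subsequence, $\hat h_n(t)\to h_0$ for all $t$. But $h^\star(t)\ne h_0$ for $t>0$, since the upward jump opens into a rarefaction and the shock dissipates energy. ∎

## References

[1] C. Herzet, M. Diallo and P. Héas, "A mathematical characterization of the performance of the 'multi-slice' projector," arXiv preprint, 2018.

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, "Data assimilation in reduced modeling," *SIAM/ASA J. Uncertain. Quantif.*, vol. 5, 2017.

[4] L. Fick, Y. Maday, A. T. Patera and T. Taddei, "A reduced basis technique for long-time unsteady turbulent flows," arXiv:1710.03569.

[5] Z.-S. She and E. Jackson, "Constrained Euler system for Navier–Stokes turbulence," *Phys. Rev. Lett.*, vol. 70, 1993.

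[6] A. Schein, K. Carlberg and M. Zahr, "Preserving general physical properties in model reduction of dynamical systems via constrained-optimization projection," arXiv:2011.13998.

[7] E. Tadmor, "Convergence of spectral methods for nonlinear conservation laws," *SIAM J. Numer. Anal.*, vol. 26, 1989.

[8] C. Bardos and E. Tadmor, "Stability and spectral convergence of Fourier method for nonlinear problems: on the shortcomings of the 2/3 de-aliasing method," arXiv:1308.5314.

[9] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed. Springer, 2016.

[10] E. Yu. Panov, "Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy," *Math. Notes*, vol. 55, 1994.

[11] C. De Lellis, F. Otto and M. Westdickenberg, "Minimal entropy conditions for Burgers equation," *Quart. Appl. Math.*, vol. 62, 2004.

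[12] X. Lamy and F. Otto, "On the regularity of weak solutions to Burgers' equation with finite entropy production," *Calc. Var. Partial Differential Equations*, vol. 57, 2018.

[13] S. G. Krupa and A. F. Vasseur, "On uniqueness of solutions to conservation laws verifying a single entropy condition," *J. Hyperbolic Differ. Equ.*, vol. 16, 2019.

[14] P.-L. Lions, *Generalized Solutions of Hamilton–Jacobi Equations*. Pitman, 1982.
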